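# The Minimax Efficiency Gain from Group Structure in Large-dimensional Elliptical Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy can be gained when the loadings of a factor model form $K$ latent groups that need not be separated. The data are centred and elliptical, with no moment condition. The number $m$ of factors is fixed and known, the factors are strong, and the unknown idiosyncratic scatter matrix is well conditioned. The dimensions satisfy $N,T\to\infty$ and $T=o(N^2)$. For fixed $K$, and in the worst case over all such models, group structure lowers the best attainable normalised error of the loading space from $m$ to exactly $m-J_m(K-m+1)$. Here $J_m(k)$ is the least Fisher information of a $k$-component standard normal location mixture. One empirical Bayes estimator attains this value without knowing $K$. We prove that $J_m(k)\sim c_mk^{-2/m}\log k$, identify $c_m$ through a cubature problem, and evaluate it for $m=1,8,24$ by sphere packing bounds. In contrast, for every large fixed $K$, each estimator that assigns the units to at most $K$ groups is less accurate in the worst case than an estimator that ignores the groups.

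## 1. Introduction

Large-dimensional factor models describe $N$ series, observed over $T$ periods, through a few common factors. Since economic and financial series often have heavy tails, much recent work adopts an elliptical model, in which moments are not needed. He, Kong, Yu and Zhang (2022) estimate the loadings of this model with average squared error $O_p(T^{-1}+N^{-2})$. Cen, Yan and Cho (2026) also allow for anomalies.

One hopes to do better when many units share a loading vector. Tu and Wang (2023) cluster the estimated loadings, choose the number of groups by an information criterion, and refit. He, Ma, Wang and Wang (2024), hereafter HMWW, carry this programme over to elliptical data. It has since been developed for penalised estimators (He, Liu, Pan and Wang, 2024) and for matrix factor models (arXiv:2612.15700). Bunea et al. (2020) give minimax separation rates for the related problem of variable clustering.

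The efficiency results in this literature pass through exact recovery of the groups. HMWW require finite second moments, groups of size proportional to $N$, and a separation much larger than $\sqrt{N/T}$. Their bound for the refitted loadings has order $T^{-1}+N^{-2}$, which is also the order of the average error without grouping. The size of the gain is therefore left open, as is the question of whether any gain survives without separation.

We answer both questions for a fixed, known number $m$ of strong factors, a well-conditioned idiosyncratic scatter matrix and $T=o(N^2)$. The loss is normalised so that its minimax value without groups is $m$.

Firstly, we find the gain at each loading matrix with at most $N/\log N$ groups. It is the Fisher information of the loading distribution smoothed at scale $T^{-1/2}$. Our estimator achieves this gain for homoskedastic errors with unknown correlations. For uncorrelated errors in a Gaussian scale mixture, no estimator that treats the units symmetrically achieves more.

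Secondly, for fixed $K$ and possibly heteroskedastic errors, the minimax loss is $m-J_m(K-m+1)$, and the same estimator attains it.

Thirdly, we solve the variational problem defining $J_m$ asymptotically, for every $m$:
$$J_m(k)\sim c_m\,k^{-2/m}\log k .$$
The constant is governed by the sparsest positive cubature rule for band-limited functions. We obtain $c_1=2$. For $m=8$ and $m=24$, asymptotically least favourable loadings lie on the $E_8$ and Leech lattices.

Finally, clustering followed by refitting cannot deliver this gain. For large fixed $K$, every estimator with at most $K$ distinct loading vectors has worst-case loss strictly above $m$. With the information criterion of HMWW, the worst-case loss diverges already for one factor and two groups.

Several ingredients have a history.

- The comparison with the Bayes risk of an empirical distribution goes back to Robbins (1951); see Jiang and Zhang (2009), Greenshtein and Ritov (2009) and Saha and Guntuboyina (2020). Zhong, Su and Fan (2022) apply it to principal components under independent Gaussian noise with $N\asymp T$.
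- Our fitting criterion is that of Stein (1981) and Hyvärinen (2005). Our reweighting resembles one step of the iteration of Tyler (1987).
- Gao, Lu, Ma and Zhou (2016) obtain separation-free rates for block matrices, up to constants.
- The Dirichlet eigenvalue in $c_m$ is familiar from the bounded normal mean (Levit, 1980; Bickel, 1981). Ma, Wu and Yang (2024) determine, up to constants, how many atoms approximate a univariate normal mixture.
- The linear programming argument follows Delsarte, Goethals and Seidel (1977) and Cohn and Elkies (2003).

To our knowledge, the minimax constant, the asymptotics of $J_m$ and the lower bound for all clustering estimators are new.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendices A–C.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^m)$. The open ball with centre $x$ and radius $R$ is $\mathbb B(x,R)$, and $\mathbb B_R=\mathbb B(0,R)$ has volume $\omega_mR^m$. The standard normal density on $\mathbb R^m$ is $\phi$. The Fourier transform is $\hat g(\xi)=\int g(x)e^{-2\pi i x\cdot\xi}dx$, and its support is called the spectrum of $g$. The constants $c,C$ may change between lines.

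## 2. Models and Methodology

### 2.1 Model Setup

We observe
$$y_t=s_t(\Lambda f_t+\epsilon_t),\qquad t=1,\dots,T. \tag{2.1}$$
Here $\Lambda=(\lambda_1,\dots,\lambda_N)^\top$ is a deterministic $N\times m$ matrix. The vectors $f_t\sim N(0,I_m)$ and $\epsilon_t\sim N(0,\Sigma_\epsilon)$ are all independent. The scales $s_t>0$ are arbitrary random variables, which may depend on each other and on the Gaussian vectors. The elliptical model of HMWW with positive radial variable is the case $s_t=\xi_t/\|g_t\|$, in their notation.

A common constant can be absorbed into the scales, so we normalise $\operatorname{tr}\Sigma_\epsilon=N$. We write $\sigma_i^2=(\Sigma_\epsilon)_{ii}$. A group is a maximal set of units with the same $\lambda_i$. As usual, loadings are compared up to a linear transformation, and the loss of an $N\times m$ estimator $\check\Lambda$ is
$$\ell(\check\Lambda)=\frac TN\min_{H\in\mathbb R^{m\times m}}\|\Lambda-\check\Lambda H\|_F^2 .$$

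### 2.2 A measure of the gain

Let $G$ be a finitely supported distribution on $\mathbb R^m$. Let $X=\theta+z$, where $\theta\sim G$ and $z\sim N(0,I_m)$ are independent, and let $p=G*\phi$ be the density of $X$. Put
$$M(G)=\mathbb E\|\theta-\mathbb E(\theta\mid X)\|^2,\qquad \mathcal I(G)=\int\frac{\|\nabla p\|^2}{p}.$$
Then $\mathbb E(\theta\mid X)=X+\nabla\log p(X)$ and $M(G)=m-\mathcal I(G)$ (Brown, 1971). Define
$$G_\Lambda=\frac1N\sum_{i=1}^N\delta_{\sqrt T\lambda_i},\qquad J_m(k)=\inf\{\mathcal I(G):G\text{ has at most }k\text{ atoms}\}.$$

A *cubature* is a positive Radon measure $\nu$ on $\mathbb R^m$ such that $\int g\,d\nu=\int g\,dx$ for every Schwartz function $g$ with spectrum in $\mathbb B_1$. Let $n(R)$ be the least number of support points that a cubature can have in $\mathbb B_R$. The least density of a cubature is
$$d_m=\lim_{R\to\infty}\frac{n(R)}{\omega_mR^m}. \tag{2.2}$$
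Lemma A.4 shows that the limit exists in $(0,\infty)$.

### 2.3 Estimation Procedure

Set
$$\delta=N^{-1/2}+T^{-1/2},\qquad r=\sqrt T\,\delta^2,\qquad L=\min\{\log\log N,\ r^{-1/4}\}.$$
Let $\mathcal H_L$ be the class of $C^2$ maps $h:\mathbb R^m\times\mathbb R\to\mathbb R^m$ whose values and first two derivatives are bounded in norm by $L$.

**The robust empirical Bayes algorithm**

- **STEP 1.** Let the columns of $\tilde V$ be the leading $m$ orthonormal eigenvectors of $\sum_t y_ty_t^\top/\|y_t\|^2$.
- **STEP 2.** Let $W$ be the $T\times N$ matrix with rows $\sqrt N\,y_t^\top/\|(I-\tilde V\tilde V^\top)y_t\|$. Let $\hat U$ be an orthonormal basis of the column space of $W\tilde V$. Put
$$\hat X_i=\hat U^\top W_{\cdot i},\qquad \hat\sigma_i^2=\|(I-\hat U\hat U^\top)W_{\cdot i}\|^2/T .$$
- **STEP 3.** Let $\hat h$ minimise over $\mathcal H_L$, to within $1/N$, the convex criterion
$$\hat Q(h)=\frac1N\sum_i\Big\{\|h(\hat X_i,\hat\sigma_i)\|^2+2\hat\sigma_i^2\operatorname{div}_xh(\hat X_i,\hat\sigma_i)\Big\}.$$
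- **STEP 4.** Return $\hat\Lambda$ with rows $\hat\lambda_i=\{\hat X_i+\hat h(\hat X_i,\hat\sigma_i)\}/\sqrt T$.

The algorithm uses only $m$ and the directions of the observations. Taking $\hat h=0$ gives the *ungrouped estimator* $\hat\Lambda^0$.

## 3. Asymptotic theory

**Assumption 1.** The data follow (2.1), with $\operatorname{tr}\Sigma_\epsilon=N$.

**Assumption 2.** For a constant $B$, all eigenvalues of $\Lambda^\top\Lambda/N$ and of $\Sigma_\epsilon$ lie in $[1/B,B]$.

**Assumption 3.** The number $m$ is fixed and known, $N,T\to\infty$, and $T=o(N^2)$.

These assumptions are in force throughout. Assumption 3 gives $r\to0$ and $L\to\infty$, and it puts no upper bound on $N$.

Let $\mathcal P(K,B)$ be the class of models satisfying Assumptions 1 and 2 with at most $K$ groups. Let $\mathcal P_0(K,B)$ be the subclass in which $\Sigma_\epsilon=I_N$ and the scales are independent of the Gaussian vectors, with a prescribed law. This law is arbitrary; Gaussian and multivariate $t$ data are examples. Upper bounds are proved over $\mathcal P$ and lower bounds over $\mathcal P_0$. All stochastic orders are uniform over the class concerned.

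**Proposition 1.** *There are an orthogonal matrix $O$, a matrix $A=I_m+O_p(\delta)$, and an $N\times m$ matrix $Z$ with independent $N(0,\Sigma_\epsilon)$ columns and rows $Z_i$, such that*
$$\frac1N\sum_i\Big\{\|O^\top\hat X_i-\sqrt TA^\top\lambda_i-Z_i\|^2+(\hat\sigma_i-\sigma_i)^2\Big\}=O_p(r^2).$$
*In particular $\ell(\hat\Lambda^0)\le m+o_p(1)$, with or without group structure.*

The first theorem gives the gain at a given loading matrix. An estimator is *equivariant* if relabelling the units permutes its rows in the same way.

**Theorem 3.1.** *Let $K\le N/\log N$.*

*(a) Over $\mathcal P(K,B)$ we have $\ell(\hat\Lambda)\le m+o_p(1)$. If moreover $\sigma_1=\dots=\sigma_N$, then*
$$\ell(\hat\Lambda)\le m-\mathcal I(G_\Lambda)+o_p(1).$$

*(b) Over $\mathcal P_0(K,B)$, every equivariant estimator satisfies*
$$\ell(\check\Lambda)\ge m-\mathcal I(G_\Lambda)-o_p(1),$$
*even if it is given the factors, the scales and $G_\Lambda$.*

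The next theorem gives the gain that $K$ groups guarantee.

**Theorem 3.2.** *Fix $K\ge m$ and $\eta>0$, and put $R_K=m-J_m(K-m+1)$.*

*(a) For every $B$,*
$$\sup_{\mathcal P(K,B)}\mathbb P\{\ell(\hat\Lambda)>R_K+\eta\}\to0.$$

*(b) For every sufficiently large $B$, with the infimum over all estimators,*
$$\inf_{\check\Lambda}\sup_{\mathcal P_0(K,B)}\mathbb P\{\ell(\check\Lambda)>R_K-\eta\}\to1.$$

The number $K-m+1$ appears because strong factors force at least $m$ of the groups to be far apart.

**Remark 3.1.** The condition $T=o(N^2)$ cannot be removed. Take $m=1$ and $\Lambda_\pm=\mathbf 1\pm(b/N)v$, where $v\in\{\pm1\}^N$ is orthogonal to $\mathbf 1$. The matrix $\Lambda_+\Lambda_+^\top-\Lambda_-\Lambda_-^\top$ has nonzero eigenvalues $\pm2b$. Adding its negative and positive parts, respectively, to $I_N$ gives two idiosyncratic scatter matrices under which the two models have the same law. For any estimate, one of the two losses is at least $(1-o(1))b^2T/N^2$, and $b$ is arbitrary.

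We now evaluate the gain. Let $j_m$ be the first positive zero of the Bessel function of order $m/2-1$, so that $j_m^2$ is the first Dirichlet eigenvalue of $\mathbb B_1$.

**Theorem 3.3.** *(a) For all $m$ and $k$, $J_m(k)\ge m\,k^{-2/m}$.*

*(b) For every fixed $m$, as $k\to\infty$,*
$$J_m(k)\sim c_m\frac{\log k}{k^{2/m}},\qquad c_m=\frac{2j_m^2(\omega_md_m)^{2/m}}{\pi^2m}.$$

*(c) Let $\Gamma\subset\mathbb R^m$ be a lattice with minimal distance at least $1$. Let $\psi\ne0$ be a real, continuous, integrable function with $\hat\psi\ge0$ everywhere and $\psi\le0$ outside $\mathbb B_1$. Then*
$$\hat\psi(0)/\psi(0)\le d_m\le\operatorname{covol}(\Gamma).$$
*In particular $d_1=1$, $d_8=2^{-4}$ and $d_{24}=2^{-24}$.*

**Remark 3.2.** Since $J_m(k)\to0$, Theorem 3.2(b) and Proposition 1 show that the minimax loss without groups is $m$. By part (a), $K$ groups remove at least the fraction $(K-m+1)^{-2/m}$ of it. For four factors and six groups, the numbers found in the application of HMWW, this fraction exceeds $57\%$.

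**Remark 3.3.** With one factor the guaranteed gain is asymptotic to $2\log K/K^2$. The two sides of (c) correspond to the linear programming bound and the lattice bound for sphere packing. The numerical bounds of Cohn and Elkies (2003), with the hexagonal and face-centred cubic lattices, give $c_2=1.594\ldots$ and $1.32<c_3<1.38$.

The last theorem concerns estimators that assign the units to groups.

**Theorem 3.4.** *(a) There are $c>0$ and $K_1$, depending only on $m$, such that for every fixed $K\ge K_1$ and every sufficiently large $B$,*
$$\inf_{\check\Lambda}\sup_{\mathcal P_0(K,B)}\mathbb P\{\ell(\check\Lambda)\ge m+c\}\to1,$$
*where the infimum is over all estimators with at most $K$ distinct rows.*

*(b) Let $m=1$ and let $N$ be even. For each $k$, take any data-dependent partition into $k$ groups. Let $S(k)$ be the mean squared residual of the grouped least squares fit on an estimated factor, the same factor being used for all $k$. Let $\check\Lambda$ be the fit minimising $\log S(k)+k\rho$ over $1\le k\le\bar K$, where $\rho\in(0,1)$ is deterministic and $\rho\min(N,T)\to\infty$. Then there are Gaussian models in $\mathcal P_0(2,2)$ under which $\mathbb P\{\ell(\check\Lambda)\ge T\rho/4\}\to1$.*

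**Remark 3.4.** The theory of HMWW takes $\rho\min(\sqrt N,\sqrt T)\to\infty$, in which case the loss in (b) grows faster than $\sqrt T$. This does not contradict their theorems, because the example violates their separation condition. Part (b) is an instance of the phenomenon described by Leeb and Pötscher (2008). Part (a) shows that a loss remains even when $K$ is known and the clustering rule is chosen optimally.

## 4. Discussion

Under Assumptions 1–3, a fixed number of groups always yields a gain, and neither heavy tails nor unknown weak cross-sectional dependence reduces its minimax value. For large $K$, obtaining it requires shrinking the loadings towards each other instead of assigning them to $K$ groups.

The results have three limits. They are first-order statements on the scale $1/T$, so they do not describe the faster rates available for well-separated groups. Optimality at each loading matrix is proved only for $\Sigma_\epsilon=I_N$, and correlations that can be learned may permit a further gain. The sequence $L$ is chosen for the proofs, and we have not studied its finite-sample calibration. It would also be interesting to know whether $d_m$ is always attained by a lattice.

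## Appendix A: Auxiliary lemmas

**Lemma A.1.** *(a) For every $\eta>0$ there is $L_\eta$ with the following property. Each $G$ admits a map $h:\mathbb R^m\to\mathbb R^m$, bounded by $L_\eta$ together with its first two derivatives, such that $\mathbb E\|z+h(\theta+z)\|^2\le M(G)+\eta$.*

*(b) Let $AG$ denote the law of $A\theta$. Then $\sup_G|M(AG)-M(G)|\to0$ as $A\to I_m$.*

*(c) If $G=\sum_aw_aG_a$ is a mixture, then $M(G)\ge\sum_aw_aM(G_a)$. If the supports of the $G_a$ are at mutual distance at least $D$, then $M(G)\le\max_aM(G_a)+o(1)$, uniformly as $D\to\infty$.*

**Lemma A.2.** *Let $\mathcal F$ be the class of functions on $\mathbb R^m\times[B^{-1/2},B^{1/2}]$ with*
$$|\Psi(x,\sigma)|\le1+\|x\|,\qquad|\Psi(x,\sigma)-\Psi(x',\sigma')|\le(1+\|x\|)(\|x-x'\|+|\sigma-\sigma'|).$$
*Let $Z$ be as in Proposition 1 and put $\gamma=1/(4m+6)$. For every set $\mathcal G$ of $n$ units,*
$$\mathbb E\sup_{\Psi\in\mathcal F}\Big|\sum_{i\in\mathcal G}\{\Psi(Z_i,\sigma_i)-\mathbb E\Psi(Z_i,\sigma_i)\}\Big|\le Cn^{1-\gamma}.$$

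**Lemma A.3.** *Let $(\theta_i,X_i)$, $i\le N$, be independent copies of $(\theta,X)$. Let $\Theta$ and $\bar\Theta$ have rows $\theta_i$ and $\mathbb E(\theta_i\mid X_i)$. Let the $N\times m$ matrix $\check\Lambda$ be conditionally independent of $\Theta$ given $(X_i)$. For each $\eta>0$ there is $c=c(\eta,m)>0$ such that, with probability at least $1-c^{-1}e^{-cN}$,*
$$\|\Theta-\check\Lambda H\|_F^2\ge N\{M(G)-\eta\}+\tfrac12\|\bar\Theta-\check\Lambda H\|_F^2\quad\text{for all }H.$$

**Lemma A.4.** *(a) Every cubature satisfies $\sup_x\nu(\mathbb B(x,1))\le C$, with $C$ depending only on $m$. The limit (2.2) exists, equals the supremum over $R$, and lies in $(0,\infty)$.*

*(b) For each $R$ there are $\eta>0$ and integrable functions $g_0,\dots,g_n$, with Lipschitz Fourier transforms supported in $\mathbb B_1$, with the following property. Every finite positive measure $\mu$ with $\max_l|\int g_l\,d\mu-\int g_l\,dx|\le\eta$ has at least $n(R)$ support points in $\mathbb B_R$.*

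**Lemma A.5.** *Put $\kappa_\beta=e^{-2\pi^2(\beta-2)^2}$. For all sufficiently large $\beta$ and $R$, there is a distribution $G_{\beta,R}$ with at most $\omega_md_m(\beta R)^m$ atoms such that*
$$\sup_xG_{\beta,R}(\mathbb B(x,1))\le CR^{-m},\qquad\mathcal I(G_{\beta,R})\le C(R^{-2}+\kappa_\beta^2),$$
*where $C$ depends only on $m$. If $R\to\infty$ and $R\kappa_\beta\to0$, then $R^2\,\mathcal I(G_{\beta,R})\to4j_m^2$.*

The next lemma is the key to the lower bound in Theorem 3.3(b). It reweights the atoms of an arbitrary mixture with small Fisher information so that the mixture becomes almost flat.

**Lemma A.6.** *Let $p=G*\phi$, $\tau>0$ and $q=p/(p+\tau)$. There is a finite positive measure $\mu$, carried by the atoms of $G$, such that*
$$\|\mu*\phi-q\|_2^2+\|\nabla q\|_2^2\le C\,\mathcal I(G)/\tau,$$
*where $C$ depends only on $m$.*

## Appendix B: Proof of the main results

Let $F$ and $E$ have rows $f_t$ and $\epsilon_t$. Put $Y^0=F\Lambda^\top+E$, with rows $y_t^0$, and $U=F(F^\top F)^{-1/2}$. We use the standard Gaussian bounds
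$$\|E\|=O_p(\sqrt N+\sqrt T)=O_p(\sqrt{NT}\,\delta),\qquad F^\top F/T=I_m+O_p(T^{-1/2}).$$

### B.1 Proof of Proposition 1

The algorithm is unchanged when $y_t$ is replaced by $y_t^0$. Let $P$ project onto the column space of $\Lambda$, and let $\tilde P=\tilde V\tilde V^\top$. By Gaussian concentration, the variables $u_t=\|(I-P)\epsilon_t\|-\sqrt N$ and $\|\epsilon_t\|-\sqrt N$ are uniformly sub-Gaussian. Since $T=o(N^2)$, with probability tending to one we have, for all $t$,
$$\|\epsilon_t\|\le2\sqrt N,\qquad\sqrt N/2\le\|y_t^0\|\le C\sqrt N(1+\|f_t\|).$$

*Initial estimate.* Let $D_0=\operatorname{diag}(\sqrt N/\|y_t^0\|)$. With probability tending to one, $\|D_0\|\le2$ and, by the law of large numbers, $F^\top D_0^2F\succeq cTI_m$. The columns of $\tilde V$ are the leading right singular vectors of $D_0Y^0$, so $\|D_0Y^0(I-\tilde P)\|\le\|D_0E\|$. Hence $\|D_0F\Lambda^\top(I-\tilde P)\|\le2\|D_0E\|$, and Assumption 2 gives $\|\tilde P-P\|=O_p(\delta)$.

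*Weights.* We have $W=DY^0$, where $D$ is diagonal with $D_{tt}^{-1}=\|(I-\tilde P)y_t^0\|/\sqrt N$. Thus
$$|D_{tt}^{-1}-1|\le|u_t|/\sqrt N+C\|\tilde P-P\|(1+\|f_t\|).$$
The maximum over $t$ is $O_p(\delta\sqrt{\log T})=o_p(1)$, so $|D_{tt}-1|$ obeys the same bound up to a factor 2. It follows that
$$\|D\|=O_p(1),\quad\|(D-I)F\|_F=O_p(\sqrt T\delta),\quad\|(D-I)E\|_F=O_p(\sqrt{NT}\delta).$$

*Loadings.* These bounds give $\|W\tilde V-F\Lambda^\top\tilde V\|=O_p(\sqrt{NT}\delta)$. The smallest singular value of $F\Lambda^\top\tilde V$ is at least $c\sqrt{NT}$ with probability tending to one. Hence $\|\hat UO-U\|=O_p(\delta)$ for some orthogonal $O$, and also $\|D\hat UO-U\|=O_p(\delta)$. Now
$$W^\top\hat UO=\sqrt T\Lambda A+Z+E^\top(D\hat UO-U),\qquad A=\frac{F^\top D\hat UO}{\sqrt T},\quad Z=E^\top U.$$
Here $A=I_m+O_p(\delta)$, and $Z$ has the stated law because $U$ is independent of $E$. The last term has Frobenius norm $O_p(\sqrt{NT}\delta^2)=O_p(\sqrt Nr)$.

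*Variances.* With $\hat P=\hat U\hat U^\top$,
$$(I-\hat P)W-E=(I-\hat P)DF\Lambda^\top+(D-I)E-\hat PDE .$$
Each term has Frobenius norm $O_p(\sqrt{NT}\delta)$. Also $\mathbb E(\|E_{\cdot i}\|/\sqrt T-\sigma_i)^2\le C/T$. So $N^{-1}\sum_i(\hat\sigma_i-\sigma_i)^2=O_p(\delta^2)$, and $\delta\le r$.

Finally $\|Z\|_F^2/N=m+O_p(N^{-1/2})$. Taking $H=OA^{-1}$ in the loss proves the last claim. ∎

### B.2 Proof of Theorem 3.1

**(a)** The class $\mathcal H_L$ and the criterion are invariant under rotations of $\mathbb R^m$, so we may take $O=I_m$. Put $\theta_i=\sqrt TA^\top\lambda_i$; these random vectors are constant on groups. With the expectation over a fresh $z\sim N(0,I_m)$ only, define
$$\mathcal R(h)=\frac1N\sum_i\mathbb E_z\|\sigma_iz+h(\theta_i+\sigma_iz,\sigma_i)\|^2 .$$
We claim that, uniformly over $h\in\mathcal H_L$, both
$$m+\hat Q(h)\qquad\text{and}\qquad\frac1N\sum_i\|\hat X_i+h(\hat X_i,\hat\sigma_i)-\theta_i\|^2$$
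equal $\mathcal R(h)+o_p(1)$.

By Proposition 1 and the Cauchy–Schwarz inequality, replacing $(\hat X_i,\hat\sigma_i)$ by $(\theta_i+Z_i,\sigma_i)$ changes each quantity by $O_p(L^2r)$. For every $h\in\mathcal H_L$ and every $\theta$, the functions of $(x,\sigma)$
$$\|h(\theta+x,\sigma)\|^2,\qquad\sigma^2\operatorname{div}_xh(\theta+x,\sigma),\qquad x\cdot h(\theta+x,\sigma)$$
belong to $CL^2\mathcal F$. We apply Lemma A.2 in each group; the supremum there covers the randomness of the $\theta_i$. Replacing the three averages by their expectations then costs $O_p(L^2(K/N)^\gamma)$, by concavity of $n^{1-\gamma}$. Both errors vanish by the choice of $L$. The claim follows from $\|Z\|_F^2/N\to m$, the normalisation $\sum_i\sigma_i^2=N$, and Stein's identity $\mathbb E_z(\sigma z\cdot h)=\sigma^2\mathbb E_z\operatorname{div}_xh$.

Taking $H=A^{-1}$ in the loss, and noting that $\mathcal R(0)=m$, we obtain
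$$\ell(\hat\Lambda)\le\inf_{h\in\mathcal H_L}\mathcal R(h)+o_p(1)\le m+o_p(1). \tag{B.1}$$
If the $\sigma_i$ are equal, they all equal 1. As $L\to\infty$, Lemma A.1(a) and (b) bound the infimum by $M(A^\top G_\Lambda)+o(1)=M(G_\Lambda)+o_p(1)$.

**(b)** First suppose that the vectors $\sqrt T\lambda_i$ are drawn independently from some $G$, and condition on $F$ and the scales. Then
$$X:=(Y^0)^\top U=\Theta+Z,\qquad\Theta=\Lambda(F^\top F)^{1/2},$$
where $Z$ has independent standard normal entries. The rest of the data, $(I-UU^\top)Y^0=(I-UU^\top)E$, is independent of $(\Theta,X)$. So Lemma A.3 applies to any estimator, with prior $G_F=(F^\top F/T)^{1/2}G$. Outside an event of probability $c^{-1}e^{-cN}$,
$$\frac{\|F^\top F\|}{T}\,\ell(\check\Lambda)\ge M(G_F)-\eta+\frac1{2N}\min_H\|\bar\Theta-\check\Lambda H\|_F^2. \tag{B.2}$$
By Lemma A.1(b), $M(G_F)=M(G)+o_p(1)$.

Now take $G=G_\Lambda$ for the given loading matrix. The empirical distribution of the draws has at most $\binom{N+K-1}{K-1}=e^{o(N)}$ possible values, and $G$ itself is the most probable one. Conditionally on that value, (B.2) therefore still holds with probability tending to one. Under this conditioning the loading matrix is a uniformly random relabelling of the given one. For an equivariant estimator, all relabellings give the same law of the loss. Since $\eta$ is arbitrary, the result follows. ∎

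### B.3 Proof of Theorem 3.2

**(a)** Join two distinct loading vectors when their distance is at most $T^{-1/4}$. Each connected component has diameter at most $KT^{-1/4}$. If there were fewer than $m$ components, $\Lambda/\sqrt N$ would be within $KT^{-1/4}$ of a matrix of rank below $m$. For large $T$ this contradicts Assumption 2.

So each component has at most $K-m+1$ points, and the corresponding sets of $\theta_i$ are at mutual distance at least $T^{1/4}/2$ with probability tending to one. By Lemma A.1(c),
$$M(G)\le R_K+o(1) \tag{B.3}$$
uniformly over all $G$ carried by $\{\theta_i/v:i\le N\}$ and all $v$ in a compact subset of $(0,\infty)$.

Fix $\eta'>0$ and a small $b>0$. Let $(\chi_l)$ be a smooth partition of unity on $\mathbb R$, with $\chi_l$ supported within distance $b$ of $v_l=lb$. For each $l$ with $\sum_i\chi_l(\sigma_i)>0$, let $G_l$ give the points $\theta_i/v_l$ weights proportional to $\chi_l(\sigma_i)$. Let $h_l$ be the map of Lemma A.1(a) for $G_l$ and $\eta'$. Then
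$$h(x,\sigma)=\sum_l\chi_l(\sigma)\,v_l\,h_l(x/v_l)$$
belongs to $\mathcal H_L$ for large $N$. Use convexity of the squared norm, and replace $\sigma_i$ by $v_l$ in the $l$th term. This gives
$$\mathcal R(h)\le\frac1N\sum_{i,l}\chi_l(\sigma_i)v_l^2\{M(G_l)+\eta'\}+C_{\eta'}b\le\max_lM(G_l)+\eta'+C'_{\eta'}b .$$
Choose $\eta'$ and then $b$ small, and combine this with (B.1) and (B.3).

**(b)** Choose $G^*$ with at most $K-m+1$ atoms and $M(G^*)>R_K-\eta/3$. Let $e_1,\dots,e_m$ be the coordinate vectors. Draw the $\lambda_i$ independently as follows:

- with probability $1-\alpha$, set $\lambda_i=e_1+\theta/\sqrt T$ with $\theta\sim G^*$;
- otherwise choose $\lambda_i$ uniformly from $e_2,\dots,e_m$.

Here $\alpha=0$ if $m=1$, and $\alpha>0$ is small otherwise. The matrix $\Lambda^\top\Lambda/N$ converges in probability to a positive definite limit. So for large $B$ the model lies in $\mathcal P_0(K,B)$ with probability tending to one.

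By Lemma A.1(c), the law $G$ of $\sqrt T\lambda_i$ has $M(G)\ge M(G^*)-m\alpha$. Take $m\alpha<\eta/3$ and apply (B.2) with $\eta/4$ in place of $\eta$. ∎

### B.4 Proof of Theorem 3.3

**(a)** The entropy $\mathrm{Ent}$ of $G*\phi$ is at most $\frac m2\log(2\pi e)+\log k$. The isoperimetric inequality for entropy (Dembo, Cover and Thomas, 1991) states that $\mathcal I(G)\ge2\pi em\exp(-2\,\mathrm{Ent}/m)$. The claim follows.

**(b), upper bound.** Define $\beta>2$ and $R$ by $\kappa_\beta=k^{-1/m}$ and $\omega_md_m(\beta R)^m=k$. Then $\beta^2\sim\log k/(2\pi^2m)$ and $R\kappa_\beta=O(1/\beta)\to0$. By Lemma A.5,
$$J_m(k)\le(4+o(1))\,j_m^2\beta^2(\omega_md_m/k)^{2/m}\sim c_mk^{-2/m}\log k .$$

**(b), lower bound.** Let $G$ have at most $k$ atoms. We may assume that $\mathcal I(G)\le k^{-2/m}\log^2k$. Put
$$\tau=\frac1{k\log^2k},\qquad\Omega=\{p>\tau\log k\},\qquad e^{4\pi^2\beta^2}=\frac{k^{2/m}}{(\log k)^{m+5}},$$
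so that again $\beta^2\sim\log k/(2\pi^2m)$. We first bound the volume of $\Omega$.

Take $q$ and $\mu$ from Lemma A.6. For $x\in\mathbb R^m$, let $\mu_x$ be $\beta^m$ times the image of $\mu$ under $\theta\mapsto\beta(\theta-x)$. Fix $R$ with $n(R)>0$, and take $\eta,g_0,\dots,g_n$ from Lemma A.4(b). For $g=g_l$, consider the function
$$\Delta_g(x)=\int g\,d\mu_x-q(x)\int g .$$
Its Fourier transform is
$$w(\xi)\,(\widehat{\mu*\phi}-\hat q)(\xi)+\{w(\xi)-w(0)\}\,\hat q(\xi),\qquad w(\xi)=\hat g(-\xi/\beta)\,e^{2\pi^2\|\xi\|^2}.$$
The multiplier $w$ vanishes outside $\mathbb B_\beta$ and is uniformly Lipschitz on $\mathbb B_1$. Hence $|w|\le Ce^{2\pi^2\beta^2}$ and $|w(\xi)-w(0)|\le Ce^{2\pi^2\beta^2}\|\xi\|$. Plancherel's theorem and Lemma A.6 give
$$\|\Delta_g\|_2^2\le Ce^{4\pi^2\beta^2}\mathcal I(G)/\tau\le Ck(\log k)^{-m-1}=o(k\beta^{-m}).$$

So $\max_l|\Delta_{g_l}(x)|\le\eta/2$ outside a set of volume $o(k\beta^{-m})$. On $\Omega$ we have $|q-1|\le1/\log k$. For large $k$, Lemma A.4(b) therefore applies to $\mu_x$ at each remaining $x\in\Omega$, and $\mathbb B(x,R/\beta)$ contains at least $n(R)$ atoms of $G$. The integral over $x$ of the number of atoms in this ball is at most $k\omega_m(R/\beta)^m$. Consequently
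$$|\Omega|\le k\beta^{-m}\Big\{\frac{\omega_mR^m}{n(R)}+o(1)\Big\}. \tag{B.4}$$

Next, cover the atoms by balls of radius $D=\log\log k$. This shows that
$$\int\min(p,\tau\log k)\le k\omega_mD^m\,\tau\log k+\mathbb P(\|z\|\ge D)\to0 .$$
Thus $v=(\sqrt p-\sqrt{\tau\log k})_+$ belongs to $H_0^1(\Omega)$ and satisfies $\|v\|_2\to1$. The Faber–Krahn inequality yields
$$\mathcal I(G)=4\|\nabla\sqrt p\|_2^2\ge4\|\nabla v\|_2^2\ge4j_m^2(\omega_m/|\Omega|)^{2/m}\|v\|_2^2 .$$
All error terms are uniform in $G$. Insert (B.4), let $k\to\infty$, and then let $R\to\infty$.

**(c)** By Poisson summation, the dual lattice $\Gamma^*$ with equal weights $1/\operatorname{covol}(\Gamma)$ is a cubature. Its density is $\operatorname{covol}(\Gamma)$, which proves the upper bound.

For the lower bound, fix $s\in(0,1)$ and a nonzero $\chi\ge0$ in $C_c^\infty(\mathbb B_1)$. Let $\nu$ attain $n(R)$, and write $\mu=\chi(\cdot/R)\nu=\sum_a\mu_a\delta_{x_a}$. A smooth frequency cutoff gives $\chi=\chi_1+\chi_2$, where $\chi_1$ has spectrum in $\mathbb B_{(1-s)R}$ and $|\chi_2(x)|\le CR^{-m-1}(1+\|x\|)^{-m-1}$. For $\|\xi\|\le s$, the cubature integrates $\chi_1(x/R)e^{-2\pi ix\cdot\xi}$ exactly. By Lemma A.4(a),
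$$\hat\mu(\xi)=R^m\hat\chi(R\xi)+O(1/R),\qquad\|\xi\|\le s .$$
Since $\hat\psi\ge0$, we have $\psi\le\psi(0)$. The Cauchy–Schwarz inequality and the sign conditions give
$$\hat\psi(0)\frac{\hat\mu(0)^2}{n(R)}\le\sum_{a,b}\mu_a\mu_b\hat\psi(s(x_a-x_b))=s^{-m}\int\psi(\xi/s)|\hat\mu(\xi)|^2d\xi\le(1+o(1))\,s^{-m}\psi(0)R^m\|\chi\|_2^2 .$$
Let $R\to\infty$, then $\chi\to1_{\mathbb B_1}$ and $s\to1$. This gives $d_m\ge\hat\psi(0)/\psi(0)$.

For $m=1$, take $\Gamma=\mathbb Z$ and $\psi(\xi)=(1-|\xi|)_+$. For $(m,a)=(8,\sqrt2)$ and $(24,2)$, Viazovska (2017) and Cohn et al. (2017) construct radial Schwartz functions $g$ with $g(0)=\hat g(0)=1$, $\hat g\ge0$, and $g\le0$ outside $\mathbb B_a$. The $E_8$ and Leech lattices have covolume 1 and minimal distance $a$. Take $\psi=g(a\,\cdot)$ and scale the lattice by $1/a$. Both bounds then equal $a^{-m}$. ∎

### B.5 Proof of Theorem 3.4

**(a)** Use the prior of B.3(b) with $G^*=G_{\beta,R}$, where $\omega_md_m(\beta R)^m=K-m+1$ and $\alpha\le1/4$. We keep the notation of B.2(b), and put
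$$\iota=C(R^{-2}+\kappa_\beta^2)+m\alpha,$$
with $C$ from Lemma A.5. Then $M(G_F)\ge m-\iota-o_p(1)$. By the law of large numbers,
$$\|X-\bar\Theta\|_F^2/N=\mathcal I(G_F)+o_p(1)\le\iota+o_p(1).$$

Condition on $F$, with $F^\top F/T$ close to $I_m$. Apart from a component of mass $\alpha$, the law of a row of $X$ has density at most $CR^{-m}\le C\beta^m/K$. So there is $c_0=c_0(m)>0$ such that every union of $K$ balls of radius $a=c_0/\beta$ has probability at most $1/2$. These unions form a Vapnik–Chervonenkis class. Hence, with probability tending to one, each of them misses at least $N/3$ rows of $X$.

The matrix $\check\Lambda H$ has at most $K$ distinct rows. So for all $H$ we have $\|X-\check\Lambda H\|_F^2/N\ge a^2/3$, and therefore
$$\|\bar\Theta-\check\Lambda H\|_F^2/N\ge a^2/6-\iota-o_p(1).$$
By (B.2), $\ell(\check\Lambda)\ge m+a^2/12-3\iota/2-o_p(1)$.

Fix $\beta$ so large that $C\kappa_\beta^2\le a^2/100$. Then take $\alpha$ so small and $K_1$ so large that $\iota\le3a^2/100$ for $K\ge K_1$. The claim holds with $c=a^2/30$.

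**(b)** Take $s_t=1$, $\Sigma_\epsilon=I_N$ and $\Lambda=\mathbf 1+(\sqrt\rho/2)v$, where $v\in\{\pm1\}^N$ is orthogonal to $\mathbf 1$. Let $S_*$ be the mean squared residual of the unrestricted fit on the estimated factor, so that $S(k)\ge S_*$ for all $k$. Its residual matrix differs from $E$ by a matrix of rank at most two. Hence
$$S_*\ge(\|E\|_F^2-2\|E\|^2)/(NT)=1-o_p(1).$$
The projection onto the estimated factor has rank one, so
$$S(1)-S_*\le\frac{\|Y^0(I-\mathbf 1\mathbf 1^\top/N)\|^2}{NT}\le\frac{\rho\|F\|^2}{2T}+\frac{2\|E\|^2}{NT}=\Big(\frac12+o_p(1)\Big)\rho .$$
Thus $\log S(1)-\log S(k)<\rho$ for all $k$ with probability tending to one, and the criterion selects one group. Then $\check\Lambda$ is proportional to $\mathbf 1$, and its loss is at least $T\rho/4$. ∎

## Appendix C: Additional proofs

### C.1 Proof of Lemma A.1

(a) Put $h_G(x)=\nabla\log p(x)=-\mathbb E(z\mid X=x)$. The excess risk of $h$ is $\mathbb E\|h(X)-h_G(X)\|^2$. Let $h$ be obtained by projecting $h_G$ onto the closed ball of radius $b$ and convolving with a smooth probability density supported in $\mathbb B_a$, where $a\le1$. Its derivatives are bounded in terms of $a$, $b$ and $m$.

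Since $\mathbb E\|h_G(X)\|^4\le\mathbb E\|z\|^4$, the projection has mean squared error at most $C/b^2$. For the convolution, note that
$$h_G(x+v)=-v-\frac{\mathbb E(ze^{-v\cdot z}\mid X=x)}{\mathbb E(e^{-v\cdot z}\mid X=x)} .$$
If $\mathbb E(e^{2\|z\|}\mid X=x)\le D$, this is $CD^2$-Lipschitz on $\|v\|\le1$. The remaining $x$ have probability at most $C/D$. The excess risk is therefore at most $C(b^{-2}+b^2/D+D^4a^2)$. Choose $b$, then $D$, then $a$.

(b) With $h$ from (a), the rule $x+h(A^{-1}x)$ has risk $\mathbb E\|z+h(\theta+A^{-1}z)\|^2$ under $AG$. Hence $M(AG)\le M(G)+\eta+C_\eta\|A^{-1}-I_m\|$ for $A$ near $I_m$. Exchange the roles of $G$ and $AG$ for the reverse inequality.

(c) Revealing the component cannot increase the Bayes risk, which gives the first claim. For the second, apply the map from (a) for the component whose support is nearest to $X$. This is the true component unless $\|z\|\ge D/2$, and the loss never exceeds $(\|z\|+L_\eta)^2$. ∎

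### C.2 Proof of Lemma A.2

Let $(r_{ij})$ be the correlation matrix of $\Sigma_\epsilon$. Its norm is at most $B^2$, and by Schur's inequality so is the norm of each Hadamard power $(r_{ij}^d)$, $d\ge1$. Expanding in Hermite polynomials gives, for square integrable functions $g_i$,
$$\operatorname{Var}\sum_ig_i(Z_i)\le B^2\sum_i\operatorname{Var}g_i(Z_i). \tag{C.1}$$

For $a\in(0,1]$, divide $\mathbb B_{1/a}\times[B^{-1/2},B^{1/2}]$ into at most $Ca^{-2m-1}$ cells of diameter at most $a$. Replace $\Psi$ by one of its values on each cell, and by zero outside the cells. The error is at most $(1+\|x\|)(2a+1\{\|x\|\ge1/a\})$, which contributes at most $Cna$ in expectation.

The cell values are at most $2/a$ in absolute value. By (C.1), each cell count has standard deviation at most $B\sqrt n$. The expected supremum is thus at most $C(na+a^{-2m-2}\sqrt n)$. Take $a=n^{-\gamma}$. ∎

### C.3 Proof of Lemma A.3

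The rows of $\Xi=\Theta-\bar\Theta$ are $\Xi_i=\mathbb E(z_i\mid X_i)-z_i$, where $z_i=X_i-\theta_i$. They are i.i.d. and sub-Gaussian uniformly in $G$, with $\mathbb E\|\Xi_i\|^2=M(G)$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{N\times m}$ onto the span of $\bar\Theta$ and all matrices $\check\Lambda H$. This span has dimension at most $m^2+1$. For $V=\bar\Theta-\check\Lambda H$,
$$\|\Xi+V\|_F^2\ge\|\Xi\|_F^2-2\|\Pi\Xi\|_F^2+\tfrac12\|V\|_F^2 .$$

Fix $a>0$ and split $\Xi=\Xi'+\Xi''$, where $\Xi_i'$ is $\Xi_i1\{\|\Xi_i\|\le b\}$ centred conditionally on $X_i$. Choose $b=b(a,m)$ so that $\mathbb E\|\Xi_i''\|^2\le a$. By Bernstein's inequality,
$$\|\Xi\|_F^2\ge N\{M(G)-a\},\qquad\|\Xi''\|_F^2\le2aN$$
outside an event of exponentially small probability.

Given $(X_i)$ and $\check\Lambda$, the rows $\Xi_i'$ are independent, centred and bounded by $2b$. Apply Hoeffding's inequality to each element of an orthonormal basis of the range of $\Pi$. This gives $\|\Pi\Xi'\|_F^2\le aN$ outside another such event. Then $\|\Pi\Xi\|_F^2\le6aN$, and we take $a=\eta/13$. ∎

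### C.4 Proof of Lemma A.4

(a) Choose a Schwartz function $g_*\ge0$ with spectrum in $\mathbb B_{1/2}$ and $g_*\ge1$ on $\mathbb B_1$. Integrating its translates gives $\nu(\mathbb B(x,1))\le\int g_*$. It follows that $\int_{\|x\|\ge R}g_*\,d\nu<\int g_*$ for large $R$, uniformly in $\nu$. So $n(R)\ge1$ for large $R$. The cubature on $\mathbb Z^m$ gives $n(R)\le C(1+R)^m$.

Translates of a cubature are cubatures, so every ball of radius $R$ contains at least $n(R)$ support points. Integrating this count over centres in $\mathbb B_{R'-R}$ gives
$$n(R')R^m\ge n(R)(R'-R)^m .$$
Letting $R'\to\infty$ shows that the limit exists and equals the supremum.

(b) Let $g_0=g_**(1+\|\cdot\|)^{-m-2}$. Then $g_0\asymp(1+\|x\|)^{-m-2}$, and $\hat g_0$ is Lipschitz and supported in $\mathbb B_{1/2}$. Let $g_1,g_2,\dots$ be dense among the real Schwartz functions with spectrum in $\mathbb B_1$, for the norm $\sup|g|/g_0$.

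Suppose that the claim fails. Then for each $n$ there is a measure $\mu_n$ that integrates $g_0,\dots,g_n$ to within $1/n$ and has fewer than $n(R)$ support points in $\mathbb B_R$. The measures $g_0\mu_n$ have bounded mass, so a subsequence converges weak-* to some $g_0\nu$. For Schwartz $g$, the ratio $g/g_0$ vanishes at infinity. Hence $\nu$ integrates each $g_l$, $l\ge1$, exactly, and by density it is a cubature.

Take disjoint neighbourhoods in $\mathbb B_R$ of $n(R)$ support points of $\nu$. Along the subsequence, each of them eventually carries mass under $\mu_n$. This is a contradiction. ∎

### C.5 Proof of Lemma A.5

Let $\nu$ attain $n(\beta R)$, and put $\nu_\beta(S)=\beta^{-m}\nu(\beta S)$. This measure integrates Schwartz functions with spectrum in $\mathbb B_\beta$ exactly. It gives mass at most $C$ to unit balls, and it has at most $\omega_md_m(\beta R)^m$ atoms in $\mathbb B_R$.

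*Moments.* Define $\pi_x(dv)=\phi(v)\,\nu_\beta(x+dv)$. For each polynomial $Q$, uniformly in $x$,
$$\int Q\,d\pi_x=\int Q\phi+O(\kappa_\beta). \tag{C.2}$$
To see this, split $Q\phi$ by a smooth frequency cutoff that equals 1 on $\mathbb B_{\beta-1}$, is supported in $\mathbb B_\beta$, and has derivatives bounded uniformly in $\beta$. The low-frequency part is integrated exactly. The Fourier transform of the rest, and its derivatives up to order $m+1$, have $L^1$ norm at most $C\beta^Ce^{-2\pi^2(\beta-1)^2}\le C\kappa_\beta$. So the rest is bounded by $C\kappa_\beta(1+\|v\|)^{-m-1}$, which proves (C.2).

*Construction.* Let $u\ge0$ be the first Dirichlet eigenfunction of $\mathbb B_1$, extended by zero, with $\|u\|_2=1$. It is Lipschitz, and $\|\nabla u\|_2^2=j_m^2$. Put $\tilde G=R^{-m}u(\cdot/R)^2\nu_\beta$ and $\tilde p=\tilde G*\phi$. For fixed $x$, write $w(v)=u((x+v)/R)$ and $w_0=w(0)$. Then $\tilde p(x)=R^{-m}a(x)$ and $\nabla\tilde p(x)=R^{-m}b(x)$, where
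$$a=\int w^2d\pi_x,\qquad b=\int v\,w^2d\pi_x=\int v(w-w_0)(w+w_0)\,d\pi_x+O(\kappa_\beta w_0^2).$$

*A uniform bound.* Since $|w(v)-w_0|\le C\|v\|/R$, (C.2) gives $w_0\le C(\sqrt a+1/R)$ for large $\beta$. If $\sqrt a\ge1/R$, the second expression for $b$ and the Cauchy–Schwarz inequality give $\|b\|\le C(R^{-1}+\kappa_\beta)\sqrt a$. Otherwise $w_0\le C/R$, and $\|b\|^2/a\le\int\|v\|^2w^2d\pi_x\le C/R^2$. In both cases
$$\|b\|^2/a\le C(R^{-2}+\kappa_\beta^2). \tag{C.3}$$

If $\|x\|\ge R$, then $w(v)=0$ for $\|v\|\le\|x\|-R$. The moments of $\pi_x$ are bounded, so
$$a+\|b\|^2/a\le CR^{-2}(1+\|x\|-R)^{-2m}.$$
This region contributes $O(R^{-3})$ both to the mass and to the Fisher information. For $\|x\|<R$ we have $a=u(x/R)^2+O(R^{-1}+\kappa_\beta)$. Hence $\tilde G$ has mass $1+O(R^{-1}+\kappa_\beta)$. Let $G_{\beta,R}$ be its normalisation. The two stated inequalities follow.

*The limit.* Suppose that $R\to\infty$ and $R\kappa_\beta\to0$, and fix $y\in\mathbb B_1$. Taylor's formula and (C.2) give $a(Ry)\to u(y)^2>0$ and $Rb(Ry)\to\nabla(u^2)(y)$. By (C.3) and dominated convergence,
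$$R^2\,\mathcal I(G_{\beta,R})\to\int_{\mathbb B_1}\frac{\|\nabla(u^2)\|^2}{u^2}=4j_m^2. \qquad ∎$$

### C.6 Proof of Lemma A.6

First,
$$\|\nabla q\|^2=\frac{\tau^2\|\nabla p\|^2}{(p+\tau)^4}\le\frac{\|\nabla p\|^2}{\tau p},$$
so $\|\nabla q\|_2^2\le\mathcal I(G)/\tau$.

Put $g=\log(p+\tau)$ and $\bar g(\theta)=\mathbb Eg(\theta+z)$, and define $\mu=e^{-\bar g}G$. We have
$$p(\theta+z)\ge G(\mathbb B(\theta,2))\,(2\pi)^{-m/2}e^{-(\|z\|+2)^2/2},$$
and hence $e^{-\bar g(\theta)}\le C/G(\mathbb B(\theta,2))$. So $\mu$ gives mass at most $C$ to every unit ball, and $\mu*\phi\le C$. Next,
$$(\mu*\phi-q)(x)=\int\{e^{-\bar g(\theta)}-e^{-g(x)}\}\,\phi(x-\theta)\,dG(\theta).$$
Use $|e^{-a}-e^{-b}|\le|a-b|(e^{-a}+e^{-b})$, the Cauchy–Schwarz inequality, and the bounds $e^{-g},e^{-\bar g}\le1/\tau$. This gives
$$(\mu*\phi-q)^2(x)\le(\mu*\phi+q)(x)\cdot\frac2\tau\int\{g(x)-\bar g(\theta)\}^2\phi(x-\theta)\,dG(\theta).$$
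The first factor is bounded. Integrating over $x$ and applying the Gaussian Poincaré inequality for each $\theta$, we obtain
$$\|\mu*\phi-q\|_2^2\le\frac C\tau\int\|\nabla g\|^2p\le\frac{C\,\mathcal I(G)}\tau. \qquad ∎$$

## References

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1301–1309.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.* 48, 111–137.

Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

Cohn, H. and Elkies, N. (2003). New upper bounds on sphere packings I. *Ann. of Math.* 157, 689–714.

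Cohn, H., Kumar, A., Miller, S. D., Radchenko, D. and Viazovska, M. (2017). The sphere packing problem in dimension 24. *Ann. of Math.* 185, 1017–1033.

Delsarte, P., Goethals, J. M. and Seidel, J. J. (1977). Spherical codes and designs. *Geom. Dedicata* 6, 363–388.

Dembo, A., Cover, T. M. and Thomas, J. A. (1991). Information theoretic inequalities. *IEEE Trans. Inform. Theory* 37, 1501–1518.

*Estimation and inference for matrix factor models with unknown loading groups* (2026). arXiv:2612.15700.

Gao, C., Lu, Y., Ma, Z. and Zhou, H. H. (2016). Optimal estimation and completion of matrices with biclustering structures. *J. Mach. Learn. Res.* 17.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57, 266–275.

He, Y., Kong, X., Yu, L. and Zhang, X. (2022). Large-dimensional factor analysis without moment constraints. *J. Bus. Econom. Statist.* 40, 302–312.

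He, Y., Liu, D., Pan, G. and Wang, Y. (2024). Penalized principal component analysis for large-dimension factor model with group pursuit. arXiv:2407.19378.

He, Y., Ma, X., Wang, X. and Wang, Y. (2024). Large-dimensional robust factor analysis with group structure. arXiv:2405.07138.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 695–709.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37, 1647–1684.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142, 201–211.

Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25, 552–568.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

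Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.*

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48, 738–762.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Tu and Wang (2023). Cited as described in He, Ma, Wang and Wang (2024).

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

Viazovska, M. S. (2017). The sphere packing problem in dimension 8. *Ann. of Math.* 185, 991–1015.

Zhong, X., Su, C. and Fan, Z. (2022). Empirical Bayes PCA in high dimensions. *J. R. Stat. Soc. Ser. B* 84, 853–878.
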